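\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}

\title[How far can $n$ measures narrow down a copula?]{How far can $n$ concordance measures narrow down a copula and its Kendall's tau?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each additional dependence coefficient whose value is known shrinks the set of possible copulas. We determine how much $n$ optimally chosen coefficients can achieve in the worst case. If they have degree one, i.e., are affine in the copula, they determine a $d$-variate copula up to a uniform error of exact order $n^{-(d+1)/(2d)}$. For $d=2$ this is $n^{-3/4}$, and the same order is optimal for Kendall's tau alone. For arbitrary continuous coefficients of bivariate copulas the exact order is $(\log n)^2/n$. On exchangeable copulas both bivariate orders are attained by weak concordance measures. On the set of all bivariate copulas, weak concordance measures of degree one can bring the maximal spread of Kendall's tau arbitrarily close to $\frac14$, but not below it. They cannot bring it below $\frac23$ if their exact region with Kendall's tau is convex.
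\end{abstract}

\maketitle

\section{Introduction}

A concordance measure compresses the copula of two random variables into a single number. Spearman's rho, Gini's gamma, Blomqvist's beta and the weak concordance measure Spearman's footrule are affine in the copula, and are said to have degree one \cite{EdTa}. Kendall's tau has degree two, see \cite{KoTs} for this class. Since one number says little about a copula, it is common to use several measures together. Bounds for copulas with a prescribed value of one measure, or with prescribed values on a set, can be found in \cite{NQRU,Tank}.

What several measures say about one another is recorded by their exact region. The region of Kendall's tau and Spearman's rho was found in \cite{ScPaTr}, and those of Kendall's tau with Spearman's footrule and with Gini's gamma in \cite{KoBuSt}. The last pairs of classical measures were settled in \cite{AnRo,AnRoSt}. For triplets, the regions of $(\beta,\phi,\gamma)$, $(\phi,\gamma,\tau)$ and $(\beta,\phi,\tau)$ were described in \cite{KoBuMo}, \cite{KLMS} and \cite{FKMORS}, respectively.

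Our starting point is the paper \cite{KLMS} by Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar. They motivate the study of several measures by the wish to narrow down the dependence structure, and they quantify the effect by the spread of Kendall's tau, i.e., the length of its range when the other measures are given. They find that the maximal spread is $\frac23$ given Gini's gamma, and that it stays at $\frac23$ when Spearman's footrule is added. This raises a question that no single exact region can answer: how well can $n$ measures determine Kendall's tau, or the copula itself, if they are chosen in the best possible way?

In this paper we answer this question up to constant factors. The values of a bivariate copula at $n$ points determine it up to a uniform error of order $n^{-1/2}$ at best. We prove that for $n$ coefficients of degree one the optimal order is $n^{-3/4}$, that it is attained by an explicit family, and that Kendall's tau is as hard to determine as the whole copula. In dimension $d$ the optimal order for the copula is $n^{-(d+1)/(2d)}$, against $n^{-1/d}$ for point values. For arbitrary continuous coefficients of bivariate copulas the optimal order is $(\log n)^2/n$. Weak concordance measures cannot distinguish a copula from its transpose, but on exchangeable copulas they attain the orders $n^{-3/4}$ and $(\log n)^2/n$. Without exchangeability, the infimum of the maximal spread of Kendall's tau over all finite families of weak concordance measures of degree one is exactly $\frac14$. We also show that a convex exact region of Kendall's tau with coefficients of degree one always has maximal spread at least $\frac23$. Thus the polyhedron of \cite{KLMS} is optimal among convex regions.

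In the language of approximation theory, the result for degree one gives the Gelfand widths \cite{Pink} of the set of differences of copulas. To the best of our knowledge these have not been determined before. The proofs borrow several ideas. The upper bound combines dyadic decompositions, as used for range queries in \cite{CoMu}, with the polynomial construction of Kashin \cite{Kash} and DeVore \cite{DeVo}, see also \cite{NeNgWo}. The lower bound adapts an iteration of Malykhin and Ryutin \cite{MaRy}. For continuous coefficients we use Riesz products in the manner of Hal\'asz \cite{Hala} and Temlyakov \cite{Teml}, and the Borsuk--Ulam theorem as in \cite{DeHoMi}. The closest result of that type is the lower bound of order $\varepsilon^{-1}\log^2(1/\varepsilon)$, due to Wei and Yi \cite{WeYi}, on the number of bits needed for approximate range counting in the plane.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:checker} we compute Kendall's tau of a perturbed checkerboard copula. Section~\ref{sec:one} contains our main result, on coefficients of degree one, and Section~\ref{sec:cont} treats continuous coefficients. Section~\ref{sec:weak} is devoted to weak concordance measures and to the constants $\frac14$ and $\frac23$. The last section collects some remarks and open questions.

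\section{Preliminaries}\label{sec:prelim}

Let $\II=[0,1]$, $[m]=\{1,\dots,m\}$ and $d\ge2$. A \emph{$d$-copula} $C$ is the distribution function of a probability measure $\mu_C$ on $\II^d$ with uniform one-dimensional marginals. The set $\CC_d$ of all $d$-copulas is convex, and it is compact in the sup norm $\|\cdot\|_\infty$. For $\emptyset\ne S\subseteq[d]$ we write $C_S$ for the corresponding marginal of $C$. We abbreviate $\CC=\CC_2$ and use the usual symbols $W$, $\Pi$ and $M$ for the countermonotonicity, independence and comonotonicity copulas, see \cite{Nels}. For $C\in\CC$ let $C^t(u,v)=C(v,u)$ and $C^s=\frac12(C+C^t)$. The copula $C$ is \emph{exchangeable} if $C=C^t$, and $\CC^{\rm ex}$ is the set of such copulas.

By a \emph{coefficient} we mean any continuous map $\kappa\colon\CC_d\to\RR$. It has \emph{degree one} if
$$\kappa(tC+(1-t)D)=t\kappa(C)+(1-t)\kappa(D)\qquad\text{for all }C,D\in\CC_d,\ t\in\II.$$
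Following \cite{Lieb}, in the form used in \cite{KKMO}, a \emph{weak concordance measure} is a coefficient $\kappa\colon\CC\to[-1,1]$ that is increasing in the pointwise order and satisfies $\kappa(M)=1$, $\kappa(\Pi)=0$ and $\kappa(C^t)=\kappa(C)$. It is a \emph{concordance measure} \cite{Scar} if it also changes sign when $C$ is replaced by its reflection $C^{\sigma_2}(u,v)=u-C(u,1-v)$. Spearman's footrule $\phi(C)=6\int_0^1C(u,u)\,du-2$ is a weak concordance measure of degree one with $\phi(W)=-\frac12$.

For finite signed measures $\mu,\nu$ on $\II^d$, or for their densities, and for $S\subseteq[d]$ put
$$\cQ_S(\mu,\nu)=\iint\prod_{s\in S}\sgn(u_s-u'_s)\,d\mu(u)\,d\nu(u').$$
This bilinear form is symmetric if $|S|$ is even and antisymmetric if $|S|$ is odd. For $d=2$ the form $\cQ=\cQ_{\{1,2\}}$ is the concordance function, $\cQ(\mu_C,\mu_D)=4\int C\,d\mu_D-1$. \emph{Kendall's tau} of $C\in\CC_d$ is
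\begin{equation}\label{eq:tau}
\tau(C)=\frac{2^d\int C\,d\mu_C-1}{2^{d-1}-1}=\frac1{2^{d-1}-1}\sum_{S\ne\emptyset,\ |S|\text{ even}}\cQ_S(\mu_C,\mu_C).
\end{equation}
The second equality is obtained by expanding $\prod_s(1+\sgn(u_s-u_s'))$. For even $|S|$ we have $\cQ_S(\mu_C,\mu_C)-\cQ_S(\mu_D,\mu_D)=\cQ_S(\mu_C+\mu_D,\mu_C-\mu_D)$. Writing $\sgn(u_s-u'_s)=2\cdot\one\{u'_s\le u_s\}-1$ almost everywhere and integrating over $u'$ first, we obtain
\begin{equation}\label{eq:lip}
|\tau(C)-\tau(D)|\le2\cdot3^d\max_{S\ne\emptyset,\ |S|\text{ even}}\|C_S-D_S\|_\infty .
\end{equation}

Let $K=(\kappa_1,\dots,\kappa_n)$ be a tuple of coefficients and $\mathcal A\subseteq\CC_d$ a closed set. We define
\begin{align*}
\diam(K,\mathcal A)&=\max\{\|C-D\|_\infty\mid C,D\in\mathcal A,\ K(C)=K(D)\},\\
\spr(K,\mathcal A)&=\max\{|\tau(C)-\tau(D)|\mid C,D\in\mathcal A,\ K(C)=K(D)\},
\end{align*}
and omit $\mathcal A$ if $\mathcal A=\CC_d$. Hence $\spr(K)$ is the \emph{maximal spread} of Kendall's tau in the exact region
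$$\Omega_{K,\tau}=\{(K(C),\tau(C))\mid C\in\CC_d\}\subseteq\RR^{n+1}.$$
Finally, $f\lesssim g$ means that $f\le cg$ with a constant $c$ depending only on $d$, and $f\asymp g$ means that $f\lesssim g\lesssim f$.

\section{Perturbations of a checkerboard copula}\label{sec:checker}

Divide $\II^d$ into $m^d$ congruent cubes, called \emph{cells} and indexed by $c\in[m]^d$. An \emph{array} is an element of $\RR^{[m]^d}$, a space that carries the standard inner product. A \emph{slice} in direction $s$ is a set $\{c\mid c_s=i\}$ with $i\in[m]$. For a point of a cell, let $t\in\II^d$ denote its coordinates after the cell is rescaled to $\II^d$.

Let $a$ be a nonnegative array whose sum over every slice is $\frac1m$, and let $x$ be an array with $|x_c|\le a_c$ for all $c$. The function that equals
$$m^d\Big(a_c+x_c\prod_{s=1}^d(2t_s-1)\Big)$$
on cell $c$ is nonnegative and has uniform marginals. It is therefore the density of a copula, which we denote by $C_{a,x}$. The next proposition shows that coefficients of degree one see a change of sign of $x$ in a way that does not depend on $a$, whereas Kendall's tau sees the inner product of $a$ and $x$.

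\begin{proposition}\label{prop:checker}
\begin{enumerate}[\rm(i)]
\item On cell $c$ we have $C_{a,x}-C_{a,-x}=2x_c\prod_s(t_s^2-t_s)$. In particular, $\|C_{a,x}-C_{a,-x}\|_\infty=2\cdot4^{-d}\|x\|_\infty$.
\item For every coefficient $\kappa$ of degree one there is a linear form $\ell$ on arrays, independent of $a$, such that $\kappa(C_{a,x})-\kappa(C_{a,-x})=\ell(x)$.
\item If $d$ is even, then $\displaystyle\tau(C_{a,x})-\tau(C_{a,-x})=\frac{4\cdot3^{-d}}{2^{d-1}-1}\,\langle a,x\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write the density as $\sum_c(a_cf_c+x_cg_c)$, where $f_c=m^d$ and $g_c=m^d\prod_s(2t_s-1)$ on cell $c$, and both functions vanish elsewhere. Since $\int_0^t(2r-1)\,dr=t^2-t$, the distribution function $G_c$ of $g_c$ equals $\prod_s(t_s^2-t_s)$ on cell $c$ and $0$ elsewhere. This gives (i).

Since $\kappa$ is affine, there is a linear form $\kappa'$ on the span of $\CC_d-\CC_d$ with $\kappa(C)-\kappa(D)=\kappa'(C-D)$. Taking $a$ constant and $x$ small, we see that every $G_c$ belongs to this span. So (ii) holds with $\ell(x)=2\sum_cx_c\kappa'(G_c)$.

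The numbers $\cQ_S(g_c,f_{c'})$ and $\cQ_S(g_c,g_{c'})$ are products of $d$ double integrals, one for each coordinate. If $s\notin S$ or $c_s\ne c'_s$, the $s$-th integral vanishes, because $\int_0^1(2t-1)\,dt=0$. Only the case $S=[d]$, $c=c'$ remains. Here
$$\iint\sgn(t-t')(2t-1)\,dt\,dt'=\tfrac13,\qquad\iint\sgn(t-t')(2t-1)(2t'-1)\,dt\,dt'=0,$$
so $\cQ_{[d]}(g_c,f_c)=3^{-d}$ and $\cQ_{[d]}(g_c,g_c)=0$. For even $d$, equation \eqref{eq:tau} now gives $\tau(C_{a,x})=\tau(C_{a,0})+2\cdot3^{-d}\langle a,x\rangle/(2^{d-1}-1)$, and (iii) follows.
\end{proof}

To find a suitable $a$ for a given $x$ we will use the following observation.

\begin{lemma}\label{lem:complete}
If all slice sums of a nonnegative array $y$ are at most $\sigma$, then there is an array $w\ge y$ all of whose slice sums equal $\sigma$.
\end{lemma}

\begin{proof}
Let $r_s(i)\ge0$ be $\sigma$ minus the sum of $y$ over $\{c\mid c_s=i\}$. The number $r=\sum_ir_s(i)=m\sigma-\sum_cy_c$ does not depend on $s$. Take $w=y$ if $r=0$, and $w_c=y_c+r^{1-d}\prod_sr_s(c_s)$ otherwise.
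\end{proof}

\section{Coefficients of degree one}\label{sec:one}

We begin with the lower bound. The first lemma finds, in any large subspace, an array that has many large entries although each of its slices is small. The idea of adding vectors with one large entry and freezing the saturated slices comes from \cite{MaRy}, where only one direction is present. An orthogonality condition replaces the vector balancing argument used there.

\begin{lemma}\label{lem:greedy}
Let $k\ge1$, $m=4k$, and let $H\subseteq\RR^{[m]^d}$ be a subspace of codimension at most $k^d$. Then there exist $y\in H$ and a set $P$ of $k$ cells, no two in a common slice, such that
\begin{enumerate}[\rm(a)]
\item $\|y\|_2^2=k$,
\item $|y_c|\ge1/\sqrt2$ for all $c\in P$,
\item the restriction of $y$ to any slice has Euclidean norm at most $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with $y=0$, $P=\emptyset$ and add one cell at a time. Suppose that $y$ and $P$ have all the required properties with $j<k$ in place of $k$. Call a slice \emph{heavy} if the restriction of $y$ to it has norm at least $1/\sqrt2$, and call a cell \emph{free} if it lies in no heavy slice. By (a) there are at most $2j$ heavy slices in each direction. So the number $N$ of free cells satisfies
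$$N\ge(m-2j)^d\ge(2k)^d\ge2(k^d+1).$$
Let $H'$ consist of the arrays in $H$ that are supported on free cells and orthogonal to $y$. Then $\dim H'\ge N-k^d-1\ge N/2$. Let $T$ be the orthogonal projection onto $H'$, and let $e_c$ be the standard basis vectors. The sum of $\|Te_c\|_2^2=(Te_c)_c$ over the free cells is the trace of $T$, which equals $\dim H'$. Hence $\|Te_c\|_2^2\ge\frac12$ for some free cell $c$.

Put $z=\pm Te_c/\|Te_c\|_2$, with the sign chosen so that $y_cz_c\ge0$. Then $|y_c+z_c|\ge|z_c|\ge1/\sqrt2$ and $\|y+z\|_2^2=j+1$. On heavy slices $y+z$ coincides with $y$, and on any other slice its norm is at most $1/\sqrt2+1<2$. All slices that meet $P$ are heavy, so none of them contains $c$, and the entries on $P$ are unchanged. Therefore $y+z$ and $P\cup\{c\}$ have the required properties with $j+1$ in place of $k$.
\end{proof}

\begin{lemma}\label{lem:lower}
For any $n$-tuple $K$ of coefficients of degree one on $\CC_d$ we have $\diam(K)\gtrsim n^{-(d+1)/(2d)}$. If $d$ is even, then also $\spr(K)\gtrsim n^{-(d+1)/(2d)}$.
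\end{lemma}

\begin{proof}
Let $k=\max\{32,\lceil n^{1/d}\rceil\}$ and $m=4k$, so that $m\asymp n^{1/d}$. Let $H$ be the common kernel of the $n$ linear forms given by Proposition~\ref{prop:checker}(ii). Take $y$ and $P$ from Lemma~\ref{lem:greedy} and put
$$x=\tfrac14m^{-(d+1)/2}\,y.$$
A slice has $m^{d-1}$ cells. By (c) and the Cauchy--Schwarz inequality, all slice sums of $|x|$ are at most $\frac1{2m}$. Lemma~\ref{lem:complete} gives an array $w\ge|x|$ with all slice sums equal to $\frac1{2m}$.

Split $P$ into $P^+$ and $P^-$ according to the sign of $y$. Let $Z^\pm$ be the array that equals $1$ on $P^\pm$, equals $(m-|P^\pm|)^{1-d}$ on the $(m-|P^\pm|)^d$ cells sharing no slice with a cell of $P^\pm$, and vanishes elsewhere. All slice sums of $Z^\pm$ equal $1$. The part of $Z^\pm$ outside $P^\pm$ has Euclidean norm $(m-|P^\pm|)^{1-d/2}\le1$. By (a), (b) and $k\ge32$,
$$\langle Z^+-Z^-,y\rangle\ge\frac k{\sqrt2}-2\sqrt k\ge\frac k3=\frac m{12}.$$
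The arrays $a^\pm=w+\frac1{2m}Z^\pm$ dominate $|x|$, have slice sums $\frac1m$, and satisfy $\langle a^+-a^-,x\rangle\ge\frac1{96}m^{-(d+1)/2}$. So for one of them, say $a$, we have
$$|\langle a,x\rangle|\ge\tfrac1{192}m^{-(d+1)/2}.$$
Moreover, $\|x\|_\infty\ge\frac16m^{-(d+1)/2}$ by (b). Since $x\in H$, we have $K(C_{a,x})=K(C_{a,-x})$, and both claims follow from Proposition~\ref{prop:checker}.
\end{proof}

For the upper bound we need a known construction \cite{Kash,DeVo,NeNgWo}, whose short proof we recall.

\begin{lemma}\label{lem:code}
Let $q$ be a prime power and let $p,N$ be positive integers with $N\le q^p$. There are $q^2$ subsets of $[N]$ such that every $x\in\RR^N$ with zero sum over each of them satisfies $\|x\|_\infty\le\frac pq\|x\|_1$.
\end{lemma}

\begin{proof}
Choose distinct polynomials $f_1,\dots,f_N$ of degree less than $p$ over the field $\mathbb F_q$, and take the sets $\{l\mid f_l(\alpha)=\beta\}$ for $\alpha,\beta\in\mathbb F_q$. Adding the sums over the $q$ sets that contain a given index $i$, we get
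$$qx_i+\sum_{l\ne i}\big|\{\alpha\mid f_l(\alpha)=f_i(\alpha)\}\big|\,x_l=0.$$
Two distinct polynomials agree at fewer than $p$ points, so $q|x_i|\le p\|x\|_1$.
\end{proof}

A \emph{dyadic box of level} $j=(j_1,\dots,j_d)$ is a product of dyadic subintervals of $\II$ of lengths $2^{-j_1},\dots,2^{-j_d}$. Boundaries of boxes are null sets for every copula. If $E$ is a finite union of dyadic boxes, then $\mu_C(E)$ is a fixed linear combination of finitely many values of $C$. Hence $C\mapsto\mu_C(E)$ is a coefficient of degree one.

\begin{lemma}\label{lem:upper}
For every $n\ge1$ there are finite unions $E_1,\dots,E_n$ of dyadic boxes such that $K(C)=(\mu_C(E_1),\dots,\mu_C(E_n))$ satisfies $\diam(K)\lesssim n^{-(d+1)/(2d)}$.
\end{lemma}

\begin{proof}
Since $\diam(K)\le1$ and sets may be repeated, it suffices to construct, for every even $r\ge2$, a family of $\lesssim2^{dr}$ sets with $\diam(K)\lesssim2^{-J}$, where $J=(d+1)r/2$.

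Let $C,D\in\CC_d$, $\nu=\mu_C-\mu_D$, and let $\Delta_j$ be the maximum of $|\nu(R)|$ over the dyadic boxes $R$ of level $j$. Rounding the coordinates of $u$ down to multiples of $2^{-J}$ changes $C(u)-D(u)$ by at most $d2^{-J}$. If $u_s$ is such a multiple, then $[0,u_s]$ splits into dyadic intervals of distinct lengths, each at least $2^{-J}$. Consequently,
\begin{equation}\label{eq:dyadic}
\|C-D\|_\infty\le d2^{-J}+\sum_{j\in\{0,\dots,J\}^d}\Delta_j .
\end{equation}

We first choose the sets. We include the $2^{dr}$ boxes of level $(r,\dots,r)$. Next, for $1\le i\le J-r=(d-1)r/2$ put
$$q_i=2^{\lceil(d-1)r/2-3i/4\rceil}\ge2^{(d-1)r/8}.$$
Consider a level $j$ with $\max_sj_s=r+i$. Fix a direction in which the maximum is attained and cut $\II^d$ in this direction into $2^{r+i}$ slabs of equal width. With $\delta(j)=\sum_s(r+i-j_s)$, each slab consists of $N_j=2^{(d-1)(r+i)-\delta(j)}$ boxes of level $j$, and
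\begin{equation}\label{eq:Nj}
N_j\le q_i^2\,2^{(d+1)i-\delta(j)},\qquad N_j\le2^{(d-1)J}\le q_i^{4(d+1)}.
\end{equation}
If $N_j\le q_i^2$, we include all boxes of level $j$. Otherwise we include, for each slab, the $q_i^2$ unions of its boxes given by Lemma~\ref{lem:code} with $q=q_i$ and $p=4(d+1)$.

For a given $i$, at most $(\delta+1)^d$ levels have $\delta(j)=\delta$. By \eqref{eq:Nj} and $q_i^2\le4\cdot2^{(d-1)r-3i/2}$, the number of sets included for this $i$ is at most
$$2^{r+i}q_i^2\sum_{\delta\ge0}(\delta+1)^d\min\{1,2^{(d+1)i-\delta}\}\lesssim i^{d+1}2^{-i/2}\,2^{dr}.$$
Summing over $i$, we see that the whole family has $\lesssim2^{dr}$ sets.

Suppose now that $\nu$ vanishes on all these sets. Then $\Delta_j=0$ unless $\max_sj_s=r+i$ for some $i\ge1$ and $N_j>q_i^2$. In that case $\delta(j)<(d+1)i$ by \eqref{eq:Nj}, which leaves at most $((d+1)i)^d$ levels for each $i$. Because $C$ and $D$ have uniform marginals, the sum of $|\nu(R)|$ over the boxes of one slab is at most $2^{1-r-i}$. By Lemma~\ref{lem:code},
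$$\Delta_j\le\frac{4(d+1)}{q_i}\,2^{1-r-i}\lesssim2^{-i/4}\,2^{-J}.$$
The series $\sum_ii^d2^{-i/4}$ converges, so \eqref{eq:dyadic} gives $\|C-D\|_\infty\lesssim2^{-J}$.
\end{proof}

The two bounds match, and we arrive at the main theorem.

\begin{theorem}\label{thm:one}
Let $d\ge2$ and let $e$ be the largest even integer not exceeding $d$. For all $n\ge1$,
$$\inf_K\diam(K)\asymp n^{-\frac{d+1}{2d}}\qquad\text{and}\qquad\inf_K\spr(K)\asymp n^{-\frac{e+1}{2e}},$$
where $K$ runs over the $n$-tuples of coefficients of degree one on $\CC_d$. In particular, for bivariate copulas both infima are of order $n^{-3/4}$.
\end{theorem}

\begin{proof}
The first relation follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Together with \eqref{eq:lip} they also give the second relation for even $d$.

Let $d$ be odd, so that $e=d-1$. We apply Lemma~\ref{lem:upper} with $\lfloor n/d\rfloor$ sets to each of the $d$ marginals of dimension $e$; the case $n<d$ is trivial. Every set $S\subseteq[d]$ of even size is contained in a set of size $e$, so \eqref{eq:lip} gives the upper bound. For the lower bound consider the continuous affine map $\CC_e\to\CC_d$ that sends $C$ to $C(u_1,\dots,u_e)u_d$. By \eqref{eq:tau} it multiplies Kendall's tau by $(2^{d-2}-1)/(2^{d-1}-1)>0$. It remains to apply Lemma~\ref{lem:lower} to the composition of $K$ with this map.
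\end{proof}

The most obvious coefficients of degree one are the values of the copula, such as the one that defines Blomqvist's beta. The following example shows that they are not optimal, wherever the points are placed.

\begin{example}\label{ex:points}
Let $K(C)$ be the vector of values of $C$ at $n$ fixed points. A regular grid gives $\diam(K)\lesssim n^{-1/d}$. Conversely, for any $n$ points let $m=\lceil(2n)^{1/d}\rceil$. The cells split into $m^{d-1}$ cyclic diagonals $\{(i,i+h_2,\dots,i+h_d)\bmod m\mid i\in[m]\}$. On one of these diagonals at most $m/2$ cells contain one of the points in their interior. Let $a=\frac1m$ on this diagonal, let $x=\frac1m$ on its remaining cells, and let all other entries be $0$. By Proposition~\ref{prop:checker}(i) we have $K(C_{a,x})=K(C_{a,-x})$, while $\|x\|_\infty=\frac1m$ and $\langle a,x\rangle\ge\frac1{2m}$. Hence the optimal order of $\diam(K)$ for point values is $n^{-1/d}$. For even $d$ the same is true of $\spr(K)$.
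\end{example}

\section{Continuous coefficients}\label{sec:cont}

In the rest of the paper $d=2$. We now drop the restriction on the degree. For the upper bound we record averaged quantiles of the mass in vertical strips.

\begin{lemma}\label{lem:cupper}
For every $n\ge2$ there is an $n$-tuple $K$ of coefficients on $\CC$ with $\diam(K)\lesssim(\log n)^2/n$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2n\rceil$ and $\eta=1/\lfloor n/J\rfloor\le2J/n$. For a dyadic interval $I$ of length $2^{-j}$, $1\le j\le J$, put $F_{C,I}(v)=\mu_C(I\times[0,v])$, and for each integer $i$ with $1\le i\le2^{-j}/\eta$ define the coefficient
\begin{equation}\label{eq:quant}
\kappa_{I,i}(C)=\int_0^1\min\{F_{C,I}(v),i\eta\}\,dv .
\end{equation}
There are at most $J/\eta\le n$ of these. Suppose that they agree on $C$ and $D$. We claim that $|F_{C,I}-F_{D,I}|\le2\eta$.

Otherwise we may assume that $F_{C,I}(v_0)>F_{D,I}(v_0)+2\eta$ for some $v_0$, necessarily $v_0<1$. Then there is an integer $i\ge2$ with
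$$F_{D,I}(v_0)<(i-1)\eta<i\eta\le F_{C,I}(v_0)\le2^{-j}.$$
The difference $\kappa_{I,i}-\kappa_{I,i-1}$ is the integral of a function with values in $[0,\eta]$. For $C$ this function equals $\eta$ on $[v_0,1]$. For $D$ it vanishes on $[0,v_1]$ for some $v_1>v_0$, since $F_{D,I}$ is continuous and nondecreasing. So the two integrals differ, a contradiction.

If $u<1$ is a multiple of $2^{-J}$, then $[0,u]$ splits into at most $J$ of the intervals $I$. Therefore $\|C-D\|_\infty\le2J\eta+2^{-J}\le(4J^2+1)/n$.
\end{proof}

For the lower bound we construct a large family of copulas from Riesz products. Let $b=16$ and $m\ge2$. For $j\in[m]$ let $\cR_j$ be the partition of $\II^2$ into congruent rectangles of width $b^{-(j-1)}$ and height $b^{-(m-j)}$. The union $\cR=\bigcup_j\cR_j$ consists of $N=mb^{m-1}$ rectangles, each of area $b^{1-m}$. For a function $f$ on $\II$ and a rectangle $R$, let $f_R$ be the function $f(t_1)f(t_2)$ rescaled from $\II^2$ to $R$ and extended by zero. For $z\in[-1,1]^{\cR}$ put
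$$f_{z,j}=\sum_{R\in\cR_j}z_Rf_R,\qquad P_{f,z}=\prod_{j=1}^m(1+f_{z,j}).$$
Call $f$ \emph{admissible} if $|f|\le1$, $\int_0^1f=0$, and $f$ is constant on each interval $(\frac{i-1}b,\frac ib)$. Identities between step functions are understood almost everywhere.

\begin{lemma}\label{lem:riesz}
Let $f$ be admissible and $z\in[-1,1]^{\cR}$.
\begin{enumerate}[\rm(i)]
\item Let $\emptyset\ne S\subseteq[m]$, $k=\min S$ and $l=\max S$. On each rectangle $R$ of the partition of $\II^2$ into rectangles of width $b^{-(l-1)}$ and height $b^{-(m-k)}$, the product $\prod_{j\in S}f_{z,j}$ equals $\lambda f_R$ for a constant $\lambda\in[-1,1]$.
\item $P_{f,z}$ is the density of a copula that gives mass $b^{1-m}$ to every rectangle of $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the fractional part by $\{\cdot\}$. The value $f_{z,j}(u,v)$ is the product of a coordinate of $z$, of $f(\{b^{j-1}u\})$ and of $f(\{b^{m-j}v\})$. On the rectangle $R$ in (i), the first factor is constant for all $j\in S$, the second is constant if $j<l$, and the third is constant if $j>k$. The two remaining factors give $f_R$, which proves (i).

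Clearly $P_{f,z}\ge0$, and $P_{f,z}-1$ is the sum of the products in (i). Each of them has zero integral along every horizontal and every vertical line, so the marginals are uniform. Its integral over a rectangle of $\cR_j$ is also zero. This is seen by integrating first over $u$ if $j\le l$, and first over $v$ if $j\ge k$.
\end{proof}

Let $h=1$ on $[0,\frac12)$ and $h=-1$ on $[\frac12,1]$. Let $G$ be the continuous function that is linear between consecutive multiples of $\frac1b$, vanishes at $0$, $\frac12$ and $1$, and agrees with $h$ at the other multiples. Then $|G|\le1$, $\int_0^1|G-h|=2/b$, and both $h$ and $g=G'/b$ are admissible. We denote by $C_z$ the copula with density $P_{g,z}$.

\begin{lemma}\label{lem:far}
If $\|z\|_1\ge N/2$, then $\|C_z-C_{-z}\|_\infty\ge\frac13mb^{-m-1}$.
\end{lemma}

\begin{proof}
The distribution function of $g_R$ is $b^{-2}\operatorname{area}(R)\,G_R$. The rectangles in Lemma~\ref{lem:riesz}(i) have area $b^{1-m}b^{-(l-k)}$, and for $k<l$ there are $2^{l-k-1}$ sets $S$ with minimum $k$ and maximum $l$. Expanding $P_{g,z}$, we obtain
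\begin{equation}\label{eq:expand}
C_z=\Pi+b^{-m-1}\Big(\sum_{j=1}^mG_{z,j}+E_z\Big),\qquad\|E_z\|_\infty\le\sum_{k<l}\frac{2^{l-k-1}}{b^{l-k}}\le\frac m{14}.
\end{equation}

Choose signs $\varepsilon_R=\pm1$ with $\varepsilon_Rz_R=|z_R|$, and let $\mu$ be the probability measure with density $P_{h,\varepsilon}$. Wherever this density is nonzero, $h_{\varepsilon,j}=1$ for all $j$. Hence $h_{z,j}=|z_R|$ holds $\mu$-almost everywhere on each $R\in\cR_j$. By Lemma~\ref{lem:riesz}(ii),
$$\int\sum_jh_{z,j}\,d\mu=b^{1-m}\|z\|_1\ge\frac m2 .$$
Furthermore,
$$|G_{z,j}-h_{z,j}|(u,v)\le|G-h|(\{b^{j-1}u\})+|G-h|(\{b^{m-j}v\}).$$
As $\mu$ has uniform marginals, the right-hand side has $\mu$-integral $4/b=\frac14$. It follows that $\|\sum_jG_{z,j}\|_\infty\ge\frac m4$. Since $G_{-z,j}=-G_{z,j}$, equation \eqref{eq:expand} yields
$$\|C_z-C_{-z}\|_\infty\ge2b^{-m-1}\Big(\frac m4-\frac m{14}\Big)\ge\tfrac13mb^{-m-1}.\qedhere$$
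\end{proof}

\begin{theorem}\label{thm:cont}
For all $n\ge2$,
$$\inf_K\diam(K)\asymp\frac{(\log n)^2}n,$$
where $K$ runs over all $n$-tuples of continuous coefficients on the set $\CC$ of bivariate copulas.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:cupper}. For the lower bound let $m$ be the least integer with $N=mb^{m-1}\ge2n$. Then $m\ge2$ and $m\gtrsim\log n$, and the minimality of $m$ gives $b^m\lesssim n/m$.

Assign distinct real numbers $t_R$ to the rectangles $R\in\cR$. Let $\Sigma$ be a Euclidean unit sphere in the $(n+1)$-dimensional space of real polynomials of degree at most $n$. For $p\in\Sigma$ at most $n$ of the numbers $|p(t_R)|$ vanish. So the $(n+1)$-th smallest of them is a positive continuous function on $\Sigma$, and it has a minimum $\delta>0$. Define
$$z(p)_R=\max\{-1,\min\{1,p(t_R)/\delta\}\}.$$
The map $p\mapsto z(p)$ is odd and continuous, and $\|z(p)\|_1\ge N-n\ge N/2$. We apply the Borsuk--Ulam theorem to the continuous map $\Sigma\to\RR^n$, $p\mapsto K(C_{z(p)})$. It gives $p\in\Sigma$ with $K(C_{z(p)})=K(C_{-z(p)})$. By Lemma~\ref{lem:far},
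$$\diam(K)\ge\tfrac13mb^{-m-1}\gtrsim\frac{m^2}n\gtrsim\frac{(\log n)^2}n.\qedhere$$
\end{proof}

Note that the lower bound uses only the continuity of $z\mapsto K(C_z)$. It therefore remains valid if $K$ also contains Chatterjee's xi, $\xi(C)=6\int_{\II^2}(\partial_1C)^2-2$, which is not continuous on $\CC$ but is a polynomial in $z$.

\section{Weak concordance measures}\label{sec:weak}

The coefficients constructed so far are neither monotone nor invariant under transposition. We first show that monotonicity can be obtained at the cost of one more coefficient.

\begin{lemma}\label{lem:mono}
Let $(\kappa_1,\dots,\kappa_n)$ be the tuple from Lemma~\ref{lem:upper} (with $d=2$) or from Lemma~\ref{lem:cupper}. Then there are $n+1$ weak concordance measures whose values at any $C\in\CC$ determine $\kappa_1(C^s),\dots,\kappa_n(C^s)$. In the first case they have degree one.
\end{lemma}

\begin{proof}
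There is a finite measure $\lambda$ on $\II^2$ such that
$$|\kappa_i(C)-\kappa_i(D)|\le\int|C-D|\,d\lambda\qquad\text{for all }i\text{ and all }C,D\in\CC.$$
In the first case we take a sum of point masses. In the second case, by \eqref{eq:quant}, we take a sum of length measures on vertical segments. Put $\kappa_0=0$ and, for $\varepsilon>0$ and $i=0,\dots,n$,
$$f_i(C)=\phi(C)+\varepsilon\Big(\int C^s\,d\lambda+\kappa_i(C^s)\Big),\qquad\tilde\kappa_i(C)=\frac{f_i(C)-f_i(\Pi)}{f_i(M)-f_i(\Pi)}.$$
By the choice of $\lambda$, the expression in parentheses is nondecreasing in $C$, so the denominator is at least $1$. Thus $\tilde\kappa_i$ is continuous, monotone and invariant under transposition, with $\tilde\kappa_i(\Pi)=0$ and $\tilde\kappa_i(M)=1$. Its minimum $\tilde\kappa_i(W)$ tends to $-\frac12$ as $\varepsilon\to0$. Hence for small $\varepsilon$ every $\tilde\kappa_i$ is a weak concordance measure, and it has degree one if $\kappa_i$ does. Finally, $f_i(C)-f_0(C)=\varepsilon\kappa_i(C^s)$.
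\end{proof}

\begin{theorem}\label{thm:exch}
Let $n\ge2$. If $K$ runs over all $n$-tuples of weak concordance measures, then
$$\inf_K\diam(K,\CC^{\rm ex})\asymp\frac{(\log n)^2}n.$$
If $K$ runs over the $n$-tuples of weak concordance measures of degree one, then
$$\inf_K\diam(K,\CC^{\rm ex})\asymp\inf_K\spr(K,\CC^{\rm ex})\asymp n^{-3/4}.$$
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:upper}, \ref{lem:cupper} and~\ref{lem:mono} and from \eqref{eq:lip}.

For the lower bounds let $(U,V)$ have copula $C\in\CC$. Let $\iota(C)$ be the equal mixture of the distribution functions of $(\frac U2,\frac{1+V}2)$ and $(\frac{1+V}2,\frac U2)$. Then $\iota\colon\CC\to\CC^{\rm ex}$ is continuous and affine, and
$$\iota(C)\big(\tfrac u2,\tfrac{1+v}2\big)=\tfrac12C(u,v),\qquad\tau(\iota(C))=\tfrac12(\tau(C)-1).$$
Hence $\diam(K,\CC^{\rm ex})\ge\frac12\diam(K\circ\iota)$ and $\spr(K,\CC^{\rm ex})\ge\frac12\spr(K\circ\iota)$. Now apply Theorems~\ref{thm:one} and~\ref{thm:cont} to $K\circ\iota$.
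\end{proof}

We return to the set of all bivariate copulas. A weak concordance measure of degree one satisfies $\kappa(C)=\kappa(C^s)$, so we need to know how much of Kendall's tau is determined by $C^s$. The key is the following estimate of the asymmetry of a copula.

\begin{lemma}\label{lem:eighth}
For every $A\in\CC$ there is a continuous function $\psi$ on $\II$ such that
$$|A(x,y)-A(y,x)+\psi(y)-\psi(x)|\le\tfrac18\qquad\text{for all }x,y\in\II.$$
\end{lemma}

\begin{proof}
Let $(U,V)$ have distribution function $A$ and put $\omega(f,g)=\EE[f(U)g(V)-g(U)f(V)]$. This bilinear form is antisymmetric. It vanishes if one argument is constant, because $U$ and $V$ have the same law. Let $\psi(x)=\omega(\mathrm{id},\one_{[0,x]})$ and $f_x=\mathrm{id}+\one_{[0,x]}-x$. The expression to be estimated equals $\omega(f_x,f_y)$, and we may assume that $t=y-x>0$.

The function $f_x$ is the rotation $u\mapsto u-x\bmod1$, so $X=f_x(U)$ and $Y=f_x(V)$ are uniform on $\II$. Almost everywhere we have $f_y-f_x=\one_{(x,y]}-t=\one\{f_x\le t\}-t$. Using $\EE[X;X\le t]=\EE[Y;Y\le t]$, we get
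$$\omega(f_x,f_y)=\EE[X;Y\le t]-\EE[Y;X\le t]=\EE[X+Y;B_1]-\EE[X+Y;B_2],$$
where $B_1=\{Y\le t<X\}$ and $B_2=\{X\le t<Y\}$. These two events have the same probability $w$. Since $X$ and $Y$ are uniform,
$$\EE[X;B_1]\le w-\tfrac{w^2}2,\quad\EE[Y;B_1]\le wt-\tfrac{w^2}2,\quad\EE[X;B_2]\ge\tfrac{w^2}2,\quad\EE[Y;B_2]\ge wt+\tfrac{w^2}2 .$$
Therefore $\omega(f_x,f_y)\le w-2w^2\le\frac18$. Interchanging $X$ and $Y$ gives the lower bound.
\end{proof}

\begin{proposition}\label{prop:quarter}
If $C,D\in\CC$ and $C^s=D^s$, then $|\tau(C)-\tau(D)|\le\frac14$.
\end{proposition}

\begin{proof}
The signed measure $\mu_C-\mu_D$ changes sign under transposition. So if $\nu$ is its positive part, then its negative part is the transposed measure $\nu^t$. With $\mu=\mu_C\wedge\mu_D$ we have
$$\mu_C=\mu+\nu,\qquad\mu_D=\mu+\nu^t.$$
Comparing marginals, we see that the two marginals of $\nu$ coincide, and hence so do the two marginals of $\mu$. Since $\cQ(\nu^t,\nu^t)=\cQ(\nu,\nu)$,
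$$\tau(C)-\tau(D)=2\big(\cQ(\nu,\mu)-\cQ(\nu^t,\mu)\big).$$
Let $p$ be the total mass of $\mu$. We may assume that $p>0$. The marginals of $\mu/p$ have a common continuous distribution function $F$, and by Sklar's theorem $\mu([0,u]\times[0,v])=pA(F(u),F(v))$ for some $A\in\CC$. Thus
$$\int\sgn(u-u')\sgn(v-v')\,d\mu(u',v')=p\big(4A(F(u),F(v))-2F(u)-2F(v)+1\big),$$
and consequently
$$\tau(C)-\tau(D)=8p\int\big(A(F(u),F(v))-A(F(v),F(u))\big)\,d\nu(u,v).$$
As the marginals of $\nu$ coincide, we may add $\psi(F(v))-\psi(F(u))$ to the integrand, with $\psi$ from Lemma~\ref{lem:eighth}. The measure $\nu$ has mass $1-p$, so $|\tau(C)-\tau(D)|\le p(1-p)\le\frac14$.
\end{proof}

The bound is attained with the help of a shuffle of $M$.

\begin{example}\label{ex:shift}
For $\theta\in\II$ let $M_\theta$ be the copula of $(U,\,U+\theta\bmod1)$, where $U$ is uniform on $\II$. Its support consists of two increasing segments, and two points are discordant exactly when they lie on different segments. Hence $\tau(M_\theta)=1-4\theta(1-\theta)$.

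Let $C=M_{1/4}$, so that $\tau(C)=\frac14$. At the point $(u,\,u+\frac14\bmod1)$ the function $C-C^t$ equals $\min\{u,\frac14,\frac34-u\}$ if $u\le\frac34$, and $0$ otherwise. It follows that
$$\tau(C)-\cQ(\mu_{C^t},\mu_C)=4\int(C-C^t)\,d\mu_C=\tfrac12 .$$
Therefore $\tau(C^s)=\frac12\big(\tau(C)+\cQ(\mu_{C^t},\mu_C)\big)=0$.
\end{example}

\begin{theorem}\label{thm:barriers}
Consider Kendall's tau on the set $\CC$ of all bivariate copulas.
\begin{enumerate}[\rm(i)]
\item The infimum of $\spr(K)$ over all finite tuples $K$ of weak concordance measures of degree one equals $\frac14$.
\item If $K$ is any finite tuple of coefficients of degree one, then the convex hull of $\Omega_{K,\tau}$ contains $\{K(\Pi)\}\times[-\frac13,\frac13]$. In particular, $\spr(K)\ge\frac23$ whenever $\Omega_{K,\tau}$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every such $K$ takes the same value at the copulas $C$ and $C^s$ of Example~\ref{ex:shift}, so $\spr(K)\ge\frac14$. Conversely, let $K_n$ be the tuple obtained from Lemmas~\ref{lem:upper} and~\ref{lem:mono}, and let $C_n,D_n$ be copulas attaining $\spr(K_n)$. Then $\|C_n^s-D_n^s\|_\infty\to0$. Along a subsequence, $C_n\to C$ and $D_n\to D$ with $C^s=D^s$. By \eqref{eq:lip} and Proposition~\ref{prop:quarter}, $\spr(K_n)\to|\tau(C)-\tau(D)|\le\frac14$ along this subsequence.

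(ii) The map $\theta\mapsto M_\theta$ is continuous and $\int_0^1M_\theta\,d\theta=\Pi$. Since $K$ is continuous and affine,
$$\int_0^1\big(K(M_\theta),\tau(M_\theta)\big)\,d\theta=\big(K(\Pi),\tfrac13\big).$$
This point lies in the convex hull of the compact set $\Omega_{K,\tau}$. The reflected copulas $M_\theta^{\sigma_2}$ give the point $(K(\Pi),-\frac13)$ in the same way.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

We have determined how the best possible uncertainty about a bivariate copula decreases with the number of known coefficients. To guarantee a uniform error of at most $\varepsilon$, the necessary and sufficient number is of order
$$\varepsilon^{-2},\qquad\varepsilon^{-4/3}\qquad\text{and}\qquad\varepsilon^{-1}\log^2(1/\varepsilon)$$
for point values, coefficients of degree one and continuous coefficients, respectively. In dimension $d$ the first two orders become $\varepsilon^{-d}$ and $\varepsilon^{-2d/(d+1)}$, so for degree one the exponent stays below $2$ in every dimension. These statements concern the worst case, with coefficients that are fixed in advance and known exactly. We have not optimized the constants, and we do not address estimation from data.

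Theorem~\ref{thm:barriers} explains the observation from \cite{KLMS} that adding Spearman's footrule to Gini's gamma does not reduce the maximal spread of Kendall's tau. The region of these three measures is a convex polyhedron, so its maximal spread cannot be less than $\frac23$. Any family of degree one that does better has a nonconvex exact region with Kendall's tau.

Two questions remain open. The first is the optimal order of $\diam(K)$ for $n$ coefficients of degree at most two. By Theorems~\ref{thm:one} and~\ref{thm:cont} it lies between $(\log n)^2/n$ and $n^{-3/4}$. The second is the value of the infimum in Theorem~\ref{thm:barriers}(i) when only concordance measures of degree one are allowed, and not weak ones. It is at least $\frac14$, and Gini's gamma shows that it is at most $\frac23$.

\end{document}
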